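\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Capa}{\mathrm{Cap}}
\newcommand{\spex}{M_{\mathrm{SPEX}}}
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}{Lemma}[subsection]
\title{Noisy Nonadaptive Group Testing with Decoding Time below $K\log N$:\\ Sharp Test Counts and an Iterated-Logarithm Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noisy group testing asks for the $K$ defective items among $N$, given pooled tests whose outcomes are flipped with constant probability. For $K=\Theta(N^\alpha)$ and sufficiently weak symmetric noise, Li and Mazumdar gave a nonadaptive scheme with $\cO(K\log N)$ tests and decoding time $\cO(K^{1+\epsilon})$, and asked for time $\cO(K\log N)$. We go below this target at every noise level, on a word RAM that stores the outcomes as a packed bit string. We give (1) a scheme with exact recovery, expected decoding time $\cO(K\log\log N)$, and an explicit constant in its number of tests. On the binary symmetric channel, for $\alpha\ge\alpha_*(\rho)$, this number meets the sharp threshold of the constant-column design. Here $\alpha_*(\rho)<0.73$ for every flipping probability $\rho$, and $\alpha_*(0.1)\approx0.23$. We also give (2) for every $r$, a scheme with $\cO(rK\log N)$ tests and expected decoding time $\cO(K\log^{(r)}N)$, where $\log^{(r)}$ is the $r$-fold logarithm. Finally, (3) we prove that under noise, a local decoder that uses $\cO(K\log N)$ tests must read an iterated-logarithmic number of words per defective. Up to the dependence of $r$ on the number of tests, (2) is therefore optimal among local decoders.
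\end{abstract}

\section{Introduction}
\emph{Group Testing (GT)} goes back to Dorfman~\cite{Dor}. A test is applied to a pool of items and reports whether the pool contains a defective, and the task is to find all defectives from few tests. See~\cite{AJS} for a survey. This paper concerns \emph{non-adaptive probabilistic group testing (NAPGT)}, where all pools are fixed in advance and the defective set must be recovered exactly with high probability. There are $N$ items and at most $K=\Theta(N^\alpha)$ defectives, with $0<\alpha<1$, so $\Omega(K\log N)$ tests are necessary.

Without noise, the binary splitting method of Price and Scarlett~\cite{PS} and Cheraghchi and Nakos~\cite{CN} needs $\cO(K\log N)$ tests and time. Now let each outcome pass through a \emph{$\rho$-Binary Symmetric Channel ($\rho$-BSC)}. GROTESQUE~\cite{CJBJ} and SAFFRON~\cite{LCPR} decode quickly, but use a factor $\log K$ more tests. Gacha~\cite{GW} has $\cO(K\log N)$ tests and time $K(\log N)^{\cO(1)}$, but at this test count its exact recovery guarantee needs $\log K\le(\log N)^{1-\Omega(1)}$. In our regime, Price, Scarlett and Tan~\cite{PST} obtained $\cO(K\log N)$ tests with time $\cO((K\log N)^{1+\epsilon})$. Li and Mazumdar~\cite[Theorem 5.4.1]{LM} reduced the time to $\cO(\epsilon^{-2}K^{1+\epsilon})$ for $\rho<1/(2e)$. Both papers ask for time $\cO(K\log N)$.

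A second line of work concerns the constant in the number of tests. The SPEX algorithm of Coja-Oghlan et al.~\cite{CHH} uses $(1+\epsilon)\spex$ tests and time polynomial in $N$. The quantity $\spex$ is the sharp information-theoretic threshold of the constant-column design~\cite{CHH,CS}. We know of no published scheme that uses asymptotically fewer tests, whatever its running time.

The bound $K\log N$ counts the \emph{bits} of the input. Running times, however, are measured on a word RAM~\cite{PS,PST}, where the input and the output each occupy $\cO(K)$ words. Price and Scarlett~\cite[Appendix A]{PS} observed that packing outcomes into words saves a logarithmic factor for noiseless SAFFRON. We show that under noise one can come very close to time $\cO(K)$.

We propose two schemes. The first decodes in time $\cO(K\log\log N)$, and over a wide range of $\alpha$ it uses only $(1+\epsilon)\spex$ tests. The second spends a constant factor more tests and decodes in time $\cO(K\log^{(r)}N)$, for any fixed $r$. If the outcomes arrive one per word, packing them takes time $\cO(K\log N)$, so the question of~\cite{PST,LM} is answered under either convention. We also prove a lower bound that explains the iterated logarithm. The table compares the results for the $\rho$-BSC.

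\begin{center}
\begin{tabular}{|l||c|c|}
\hline
Scheme & \# Tests & Decoding time\\ \hline
GROTESQUE~\cite{CJBJ} & $\cO(K\log K\log N)$ & $\cO(K(\log N+\log^2K))$\\
Price--Scarlett--Tan~\cite{PST} & $\cO(\epsilon^{-1}K\log N)$ & $\cO_\epsilon((K\log N)^{1+\epsilon})$\\
Li--Mazumdar~\cite{LM} & $\cO(\epsilon^{-1}K\log N)$ & $\cO(\epsilon^{-2}K^{1+\epsilon})$\\
SPEX~\cite{CHH} & $(1+\epsilon)\spex$ & $N^{\cO(1)}$\\ \hline
This paper, $\alpha\ge\alpha_*(\rho)$ & $(1+\epsilon)\spex$ & $\cO_\epsilon(K\log\log N)$\\
This paper, all $\alpha$ & $\cO(rK\log N)$ & $\cO(K\log^{(r)}N)$\\
This paper, all $\alpha$ & $\cO(K\log N\log^*N)$ & $\cO(K)$\\ \hline
\end{tabular}
\end{center}

\textbf{Organization.} Section~\ref{sec:prelim} fixes the model and describes the earlier ideas that we use. Section~\ref{sec:basic} builds the first scheme and ends with Theorems~\ref{thm:basic} and~\ref{thm:sharp}. Section~\ref{sec:cascade} builds the second and ends with Theorem~\ref{thm:cascade}. Section~\ref{sec:lower} proves the lower bound, Theorem~\ref{thm:lower}.

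\section{Preliminaries}\label{sec:prelim}
\subsection{Group Testing}
The defective set is uniform among the sets of some size at most $K$. The decoder does not know this size, and our guarantees hold uniformly in it. This covers the prior of~\cite{LM}. A stored random relabeling of the items gives the same guarantees for each fixed defective set.

We allow a general \emph{$(\rho,\rho')$-Binary Asymmetric Channel (BAC)}. Independently for each test, a negative outcome is flipped with probability $\rho$ and a positive one with probability $\rho'$. These are known constants with $\rho,\rho'>0$ and $\rho+\rho'<1$. Write $W(y|0)$ and $W(y|1)$ for the transition probabilities.

The decoder runs on a word RAM with words of $\Theta(\log N)$ bits, and the outcomes are stored as consecutive bits. Decoding time is the expected number of operations, \emph{including the construction of all lookup tables}. Log-likelihoods are kept to $\cO(\log N)$ bits, and the resulting additive errors of $o(1)$ affect none of our estimates. We call our schemes \textbf{PACT}, for PAcked Checksum Testing.

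We write $\log$ for the natural logarithm and put $n:=\log_2N$. Let $\log^{(1)}N=n$ and $\log^{(r+1)}N=\max\{1,\log_2\log^{(r)}N\}$, and let $\log^*N$ be the least $r$ with $\log^{(r)}N=1$. Throughout, $N$ is large in terms of all constants. The remaining notation is as follows.

\begin{center}
\begin{tabular}{|c|l|}
\hline
$M$, $D$ & number of tests, decoding time\\ \hline
$J(x)$ & mutual information of the channel, in nats, with input $\mathrm{Ber}(x)$\\ \hline
$I(d)$ & $J(1-e^{-d})$, for $d>0$\\ \hline
$\varphi(s)$ & $\sum_yW(y|1)^{1-s}W(y|0)^s$, which lies in $(0,1)$ for $0<s<1$\\ \hline
$\psi_d(s)$ & $-\log\big(1-e^{-d}(1-\varphi(s))\big)$\\ \hline
\end{tabular}
\end{center}

\subsection{Background}
\subsubsection{Buckets, pieces and cells}
Reducing to small groups of defectives is a step in~\cite{LNNT,GW,LM}. Cutting a label into pieces and linking the recovered pieces appears in~\cite{LNNT,ACN}, and jointly decoding the few users of a slot appears in~\cite{OP}. The cells of Section~\ref{sec:cascade}, which recognize a lone defective, come from~\cite{CJBJ,LCPR}. Filling a cell with a tag and a Reed--Solomon symbol is the idea of Gacha~\cite{GW}.

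\subsubsection{Guessing and checking}
Trying candidates in order of likelihood until a checksum passes is classical~\cite{SS}. So is the fact that guessing is cheap below the cutoff rate~\cite{Ari}. We share time between guesses as in Levin's search~\cite{Lev}, and one estimate uses Gallager's method~\cite{Gal}. Our stopping rule scores the tests that no known defective explains. This statistic also underlies the local stability condition of~\cite{CHH}.

\subsubsection{Packed operations}\label{sec:packed}
Since $K=\Theta(N^\alpha)$, we can afford tables indexed by $\cO(\eta n)$ bits, for a small constant $\eta$. We use two standard consequences.

First, a fixed $\mathbb F_2$-affine map on $\cO(n)$ bits can be evaluated in time $\cO(1)$: cut the input into short segments and add their tabulated images.

Second, packed records can be stably partitioned by one bit in time $\cO(1)$ per chunk of $\Theta(\eta n)$ bits. A table splits each chunk into two strings, which are appended to two output streams. Repeating this for each bit of a key gives a stable radix sort; compare~\cite{CP}.

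Our hash function is a simple relative of Siegel's table-based construction~\cite{Sie}.

\section{Basic PACT scheme: Decoding in time $\cO(K\log\log N)$}\label{sec:basic}
Fix $\epsilon>0$, $\nu\ge0$, $d>0$ and $0<s<1$. The parameter $\nu$ controls the error probability. Write $\psi=\psi_d$ and
\begin{equation}\label{eq:c}
c_\nu(d,s):=\max\left\{\frac{1+\nu}{I(d)},\ \frac{1+\nu}{2d\,\psi(1/2)},\ \frac{\alpha+\nu+s(1-\alpha)}{d\,\psi(s)}\right\}.
\end{equation}
The first term lets table lookups decode small groups of tests. The second makes the mistakes of these lookups cheap to repair. The third lets the decoder recognize that no defective is missing. The same tests serve all three purposes, which is why \eqref{eq:c} is a maximum and not a sum.

We choose a small constant $\gamma\le\min\{1/4,(1-s)(1-\alpha)/2\}$, and then a small constant $\eta$.

\subsection{Testing procedure}
Let $P:=\lceil n^{0.6}\rceil$ and $\kappa:=\lfloor\eta P\rfloor$, and let $Q$ be the least power of two that is at least $P$. Put $k:=\kappa Q/(1+\gamma)^2=\Theta(n^{1.2})$, so that $\kappa Q\le2k$.

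\emph{Buckets.} Split the items into $\lceil K/k\rceil$ intervals whose sizes differ by at most one. These \emph{buckets} are tested separately. The \emph{label} of an item is its index within its bucket. It is written with the least number $n'$ of bits that suffices for every bucket, so $n'=(1-\alpha+o(1))n$.

\emph{Hash function.} Let $G$ be a large constant. Choose independent uniformly random linear maps $g_1,\dots,g_G:\mathbb F_2^{n'}\to\mathbb F_2^{\lfloor\eta n\rfloor}$ and tables $H_1,\dots,H_G$ of independent uniform bit strings. Put $h(x):=\bigoplus_jH_j[g_j(x)]$. The string $h(x)$ has $\cO(n)$ bits, is computable in time $\cO(1)$, and consists of
\begin{itemize}
\item a \emph{checksum} of $\sigma=(\alpha+\nu+2\gamma+o(1))n$ bits, where $\sigma$ is chosen so that $P$ divides $n'+\sigma$;
\item \emph{links} $\lambda_0,\dots,\lambda_P$ of $\lceil\gamma n/P\rceil$ bits each;
\item a \emph{stamp} of $\lceil(A+3)\log_2n\rceil$ bits, where $A$ is the absolute constant of Section~\ref{sec:summary};
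\item \emph{box numbers} $\beta_1,\dots,\beta_P\in[Q]$.
\end{itemize}

\emph{Pieces.} The \emph{message} of $x$ is its label followed by its checksum. Cut the message into $P$ segments of $\ell':=(n'+\sigma)/P$ bits. The $i$-th \emph{piece} of $x$ consists of the $i$-th segment, the links $\lambda_{i-1}$ and $\lambda_i$, and the stamp. Its length is
\[
\ell=(1+\nu+4\gamma+o(1))\,n/P=\Theta(n^{0.4}).
\]

\emph{Boxes.} A bucket has $P$ rows of $Q$ \emph{boxes}, and each box has $T$ tests, where
\[
\Delta:=\big\lceil(1+\epsilon/2)\,c_\nu(d,s)\,d\,(\log N)/P\big\rceil,\qquad T:=\lceil\kappa\Delta/d\rceil .
\]
Each of the $PQ$ boxes has an independent codebook. It assigns to every $z\in\{0,1\}^\ell$ a \emph{column}, which is the set of tests hit by $\Delta$ independent uniform draws from the box. In row $i$, an item enters box $\beta_i$ and joins the column of its $i$-th piece. All buckets use the same $h$ and the same $PQ$ codebooks.

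For small enough $\gamma$, \eqref{eq:c} gives
\begin{align}
\min\{\Delta I(d)/d,\ 2\Delta\psi(1/2)\}&\ge(1+4\gamma)\,\ell\log2,\label{eq:rate}\\
P\Delta\psi(s)&\ge(\alpha+\nu+s(1-\alpha)+6\gamma)\log N.\label{eq:stab}
\end{align}

\emph{Counting tests.} Each bucket has $\lceil n^{2.1}\rceil=o(kn)$ further tests. Each of these contains each item of the bucket independently with probability $1/k$. With $j$ defectives, such a test reads positive with probability $1-\rho'-(1-\rho-\rho')(1-1/k)^j$. Let $\hat k$ be the $j\le2k$ for which this probability is closest to the observed fraction of positives.

\subsection{Analysis of one box}
\begin{lemma}\label{lem:cover}
Let $U,U'$ be disjoint sets of pieces with $|U|\le\kappa$ and $1\le|U'|\le n^{0.3}$. Let $Y$ count the tests that lie in no column of $U$ and are hit by exactly one of the $|U'|\Delta$ draws of $U'$. For fixed $0<t<1$, uniformly in $U$ and $U'$,
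\[
\E\,\varphi(t)^Y\le\exp\big(-(1-o(1))|U'|\Delta\psi(t)\big).
\]
\end{lemma}
\begin{proof}
The set $U$ makes at most $dT$ draws, and $T=\Theta(n)$. By McDiarmid's inequality, it misses at least a fraction $e^{-d}-n^{-0.1}$ of the tests, except with probability $\exp(-\Omega(n^{0.8}))$. This probability is negligible, since $|U'|\Delta=\cO(n^{0.7})$.

Now reveal the draws of $U'$ one at a time. With probability at least $e^{-d}-o(1)$, a draw hits an untouched test and multiplies $\varphi(t)^Y$ by $\varphi(t)$. With probability $o(1)$, it repeats an earlier draw of $U'$ and multiplies it by at most $1/\varphi(t)$. Otherwise it has no effect. Each draw thus contributes a factor of at most $e^{-\psi(t)}+o(1)$ in conditional expectation.
\end{proof}

A \emph{candidate} for a box is a set $V'$ of at most $\kappa$ pieces. Given the outcomes $y$ of the box, its weight is
\[
w(V'):=\PP(y\mid V')\,2^{-(1+\gamma)\ell|V'|}.
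\]
Let $V$ be the set of pieces that defectives put in the box. The \emph{rank} of the box is the number of candidates $V'$ with $w(V')\ge w(V)$. If $|V|>\kappa$, the rank is $\infty$.

\begin{lemma}\label{lem:rank}
For every fixed $V$ with $|V|\le\kappa$, we have $\E\min\{\mathrm{rank}-1,2^\ell\}=\cO(2^{-\gamma\ell})$.
\end{lemma}
\begin{proof}
For a candidate $V'\neq V$, put $U=V\cap V'$, $u=|V'\setminus V|$ and $v=|V\setminus V'|$.

\emph{Near candidates: $u+v\le n^{0.3}$.} Apply Lemma~\ref{lem:cover} with $U'=V\triangle V'$. The noiseless outcomes of $V$ and $V'$ differ on at least $Y$ tests, so
\[
\PP\big(w(V')\ge w(V)\big)\le\E\sqrt{w(V')/w(V)}\le2^{(1+\gamma)\ell(v-u)/2}\,\E\,\varphi(1/2)^Y .
\]
At most $2^{\ell u}\kappa^v$ candidates have a given pair $(u,v)$. By \eqref{eq:rate}, their probabilities add up to at most
\[
\big(\kappa\,2^{(1+\gamma)\ell/2}\,2^{-(1+4\gamma-o(1))\ell/2}\big)^{u+v}\le2^{-\gamma\ell(u+v)}.
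\]
The sum over $(u,v)\ne(0,0)$ is $\cO(2^{-\gamma\ell})$.

\emph{Far candidates: $u+v>n^{0.3}$.} We show that, except with probability $2^{-\Omega(n^{0.7})}$, none has weight at least $w(V)$. This suffices, because their contribution is capped at $2^\ell$.

We need two facts about the channel. Let
\[
\Phi(\theta,x):=\Big[\sum_y\big((1-x)W(y|0)^{1-\theta}+xW(y|1)^{1-\theta}\big)^{1/(1-\theta)}\Big]^{1-\theta}.
\]
This function is smooth, equals $1$ when $\theta=0$ or $x=0$, and satisfies $\partial_\theta\Phi(0,x)=-J(x)$. Hence $(1-\Phi)/(\theta x)$ extends continuously to $[0,1/2]\times[0,1-e^{-d}]$, with value $J(x)/x$ at $\theta=0$. By concavity of $J$, that value is bounded away from zero. So there is a constant $\theta>0$ with
\begin{equation}\label{eq:phi}
1-\Phi(\theta,x)\ge(1-\gamma)\theta J(x)\qquad(0\le x\le1-e^{-d}).
\end{equation}
Next, the derivative of $e^zJ(1-e^{-z})$ is $e^z\,\KL\big(W(\cdot|1)\,\|\,(1-e^{-z})W(\cdot|1)+e^{-z}W(\cdot|0)\big)$. As a function of $e^{-z}$, this divergence is convex and vanishes at $0$. The derivative is therefore nonincreasing in $z$, which gives
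\begin{equation}\label{eq:conc}
e^{z-d}J(1-e^{-z})\ge zI(d)/d\qquad(0\le z\le d).
\end{equation}

Call a column \emph{Poissonized} if its number of draws is Poisson with mean $\Delta$. Such a column contains each test independently with probability $1-e^{-\Delta/T}$. It makes exactly $\Delta$ draws with probability at least $1/n$. So, when bounding a nonnegative expectation, we may Poissonize a column at the cost of a factor $n$.

Fix $U$ and $u$, and condition on $y$ and the columns of $V$. For $u$ new Poissonized columns, the mean of $\PP(y\mid V')$ is $\prod_tq_t(y_t)$. Here $q_t=W(\cdot|1)$ if test $t$ lies in a column of $U$, and otherwise $q_t$ is a distribution that depends only on $u$. Let $X_t$ be the true noiseless outcome of test $t$. Apply Markov's inequality to the sum of $w(V')/w(V)$, use $\min\{1,a\}\le a^\theta$, and Poissonize the columns of $V$. The probability that some $V'$ with these $U$ and $u$ has $w(V')\ge w(V)$ is at most
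\[
n^{2\kappa}\,2^{\theta\ell((1+\gamma)v-\gamma u)}\,\Big(\E\big[(q_t(y_t)/W(y_t|X_t))^\theta\big]\Big)^T .
\]
Put $z=v\Delta/T$. If $t$ lies in a column of $U$, the ratio inside the expectation is $1$. With probability at least $e^{z-d}$ it does not. In that case $X_t\sim\mathrm{Ber}(1-e^{-z})$, and H\"older's inequality bounds the conditional expectation by $\Phi(\theta,1-e^{-z})$. By \eqref{eq:phi}, \eqref{eq:conc} and \eqref{eq:rate}, the $T$-th power is at most
\[
\exp\big(-(1-\gamma)\theta v\Delta I(d)/d\big)\le2^{-(1+2\gamma)\theta\ell v}.
\]
The whole bound is thus at most $n^{2\kappa}2^{-\gamma\theta\ell(u+v)}$. There are at most $(\kappa+1)2^\kappa$ choices of $U$ and $u$. Since $\kappa\log n=o(n^{0.7})$, the sum over those with $u+v>n^{0.3}$ is $2^{-\Omega(n^{0.7})}$.
\end{proof}

\subsection{Decoding algorithm description}
In each bucket, the decoder keeps a set $F$ of accepted labels. A \emph{path} is a choice of one piece in each row. To \emph{submit} a path, read a label $x$ and a checksum from its segments. If $x$ is a label of the bucket and the checksum agrees with $h(x)$, add $x$ to $F$.

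A test of a box is \emph{covered} if it contains an item of $F$. The \emph{score} of a piece in a box is the sum of $\log(W(y_t|1)/W(y_t|0))$ over the uncovered tests $t$ of its column. A \emph{placed path} chooses a box as well as a piece in each row, and its score is the sum of its $P$ scores. It is a \emph{suspect} for $F$ if its score is at least
\[
\tau:=(1-\alpha)\log N .
\]
Every label $x$ has its own placed path $E(x)$, written as $P$ records (row, box, piece). The string $E(x)$ is an affine function of $(x,h(x))$.

For each box we build two tables. The first is indexed by the outcomes and lists the candidates by decreasing weight. The second is indexed by the outcomes and the set of covered tests, and lists the pieces by decreasing score. Both $T$ and $\kappa\ell$ are $\cO(\eta n)$, with constants independent of $\eta$. We take $\eta$ so small that these tables and those of Section~\ref{sec:packed} are built in time $\cO(\sqrt K)$. The codebooks and $h$ then also fit in $\cO(\sqrt K)$ words, and the decoder needs no other access to the test matrix.

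\emph{Fast pass.} For every box, look up its heaviest candidate as a packed string of records. Also look up the highest score in the box when the columns of that candidate are covered. Concatenate the records in row order, sort them stably by stamp, and cut the result into strings of $P$ records. The pass succeeds if
\begin{enumerate}
\item[(i)] every string equals $E(x)$, where $x$ is the label that it spells;
\item[(ii)] the set $F$ of these labels satisfies $|F|\ge\hat k-n^{0.7}$;
\item[(iii)] the highest scores of the $P$ rows add up to less than $\tau$.
\end{enumerate}
Under (i), the scores that were looked up are the scores for $F$. So (iii) says that $F$ has no suspect.

There are $PQ=\cO(k)$ boxes, and the records fill $\cO(k)$ chunks. Each string is checked in time $\cO(1)$, the counting tests are summed by table lookup, and the sort makes $\cO(\log n)$ passes. The fast pass therefore takes time $\cO(k\log\log N)$. If it fails, we set $F=\varnothing$ and alternate steps of the following two processes.

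\emph{Search.} A \emph{guess} is a vector $\mathbf t\in\{0,\dots,\ell\}^P$. If $t_i<\ell$, the list of row $i$ consists of the pieces in the $2^{t_i}$ heaviest candidates of each of its boxes. If $t_i=\ell$, the list consists of all pieces. In both cases it has at most $2k\,2^{t_i}$ entries. Running a guess means building, row by row, all paths through the lists in which consecutive pieces agree on their common link, and submitting them.

Let $\pi(\mathbf t):=(P\ell)^{-|\{i:\,t_i>0\}|}$, so that $\sum_{\mathbf t}\pi(\mathbf t)\le e$. For $R=1,2,4,\dots$, the process runs each guess with $\pi(\mathbf t)R\ge1$ for $\lfloor\pi(\mathbf t)R\rfloor$ steps.

\emph{Audit.} This process restarts whenever $F$ grows. It waits until $|F|\ge\hat k-n^{0.7}$, and then submits all suspects for $F$. If it finishes without adding a label, the decoder outputs $F$.

The suspects are listed by depth-first search through the sorted tables. A prefix is abandoned as soon as its best completion has score below $\tau$. Listing $Z$ suspects thus takes time $n^{\cO(1)}(1+Z)$.

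\begin{algorithm}[htb]
\caption{Basic PACT: Decoding one bucket}\label{alg:basic}
\begin{algorithmic}[1]
\State Compute $\hat k$ and run the fast pass. If it succeeds, \Return $F$.
\State Set $F:=\varnothing$.
\While{fewer than $N^{\alpha+\nu+\gamma}$ steps have been taken and $|F|\le2k$}
\State Take one step of Search and one step of Audit.
\State If Audit has finished without adding a label, \Return $F$.
\EndWhile
\State \Return $\varnothing$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of one bucket}
Let $S$ be the set of labels of the defectives in a fixed bucket. Call the bucket \emph{regular} if
\begin{enumerate}
\item[(a)] $|S|\le(1+\gamma)k$;
\item[(b)] $\big|\hat k-|S|\big|\le n^{0.7}$;
\item[(c)] for every label $x$, there is a $j$ with $g_j(x)\notin g_j(S\setminus\{x\})$.
\end{enumerate}
Condition (a) fails with probability $\exp(-\Omega(k))$, by the hypergeometric Chernoff bound. Given (a), a failure of (b) requires the fraction of positive counting tests to deviate from its mean by $\Omega(n^{0.7}/k)$. By Hoeffding's inequality, this has probability $\exp(-\Omega(n^{1.1}))$. Given (a), condition (c) fails with probability at most $N(2k\,2^{-\lfloor\eta n\rfloor})^G$. So for large $G$,
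\begin{equation}\label{eq:irregular}
\PP(\text{the bucket is not regular})=\cO(N^{-\alpha-\nu-1}).
\end{equation}

Under (c), each label $x$ uses a table entry that no label of $S\setminus\{x\}$ uses. Hence the values $h(x)$, $x\in S$, are independent and uniform. Moreover, for each $x\notin S$, the value $h(x)$ is uniform given $h|_S$.

To bound nonnegative expectations on the regular event, we may therefore fix $|S|\le(1+\gamma)k$ and treat $h|_S$ as independent and uniform. We do so in the next two lemmas. Given all the pieces of $S$, the rows are then independent, since each has its own box numbers, codebooks and noise. A given box receives at most $\kappa/(1+\gamma)$ defectives on average. It is \emph{overloaded}, meaning that it receives more than $\kappa$, with probability $\exp(-\Omega(n^{0.6}))$.

\begin{lemma}\label{lem:search}
There is an integer-valued $\Xi\ge1$ with $\E\,\Xi\le1+2^{-\Omega(\ell)}$ such that Search submits the path of every $x\in S$ within $n^{\cO(1)}\Xi$ steps. If $\Xi=1$, every box has rank one.
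\end{lemma}
\begin{proof}
Let $r_i$ be the largest rank in row $i$, and put $t_i:=\min\{\ell,\lceil\log_2r_i\rceil\}$. The lists of this guess contain all pieces of $S$. When $t_i=0$, the list of row $i$ contains nothing else.

Let $a$ be the number of indices $i$ such that two defectives have the same link $\lambda_i$. If $t_i=0$ and the links $\lambda_{i-1}$ of the defectives are distinct, a nonempty partial path has at most one extension to row $i$. Otherwise it has at most $2k\,2^{t_i}$. So the running time of this guess, divided by $\pi(\mathbf t)$, is at most $n^{\cO(1)}\Xi$, where
\[
\Xi:=(2k)^a\prod_{i:\,t_i>0}\big(\lceil 2k\rceil P\ell\,2^{t_i}\big)
\]
and, here and below, $2k$ is rounded up to an integer. Round $R$ takes $n^{\cO(1)}R$ steps, which proves the time bound.

If $t_i>0$, then $2^{t_i}\le4\sum\min\{\mathrm{rank}-1,2^\ell\}$, where the sum is over the boxes of row $i$. Condition on the pieces. By Lemma~\ref{lem:rank} and the overload bound, the factor of each row has mean at most $1+n^{\cO(1)}2^{-\gamma\ell}$, and these factors are independent. Finally, links with different indices are independent, so $\E(2k)^a\le(1+(2k)^32^{-\gamma n/P})^{P+1}$.
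\end{proof}

\begin{lemma}\label{lem:audit}
The number $Z$ of suspects for $F=S$ satisfies $\E Z\le N^{-2\gamma+o(1)}$. Moreover, except with probability $N^{-\alpha-\nu-2\gamma+o(1)}$, the path $E(x)$ is a suspect for $F$ whenever $F\subset S$, $|S\setminus F|\le2n^{0.7}$ and $x\in S\setminus F$.
\end{lemma}
\begin{proof}
Let $\omega$ be the bound of Lemma~\ref{lem:cover} for $t=s$ and $|U'|=1$, plus the overload probability. Then $\omega=\exp(-(1-o(1))\Delta\psi(s))$.

Take $F=S$. Each uncovered test is truly negative, so it contributes a factor $\varphi(s)$ to the mean of $\exp((1-s)\,\mathrm{score})$. A row has at most $2k$ pairs (box, piece) that belong to defectives, and these have score $0$. Each of its $Q2^\ell$ pairs contributes at most $\omega$ in expectation on the event that it does not belong to a defective. By independence of the rows,
\[
\E Z\le e^{-(1-s)\tau}(2k+Q2^\ell\omega)^P\le N^{-(1-s)(1-\alpha)+o(1)}\max\{1,\ 2^{\ell P}\omega^P\}.
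\]
By \eqref{eq:stab}, we have $2^{\ell P}\omega^P\le N^{(1-s)(1-\alpha)-2\gamma+o(1)}$. Since $2\gamma\le(1-s)(1-\alpha)$, the first claim follows.

For the second claim, list $S$ in random order and fix the positions of $F$ and $x$ in this list. Say that row $i$ \emph{collides} if another defective has the same $i$-th segment as $x$. When the messages are revealed one at a time, each has conditional density at most $4$ with respect to the uniform distribution. Take a union bound over the defective responsible for each collision. It shows that any $j$ given rows all collide with probability at most $(8k\,2^{-\ell'})^j$.

Every test of $x$ is truly positive, so each uncovered one contributes a factor $\varphi(s)$ to the mean of $\exp(-s\,\mathrm{score})$. Given the pieces, a row contributes at most $1$ if it collides, and at most $\omega$ otherwise. Hence
\[
\PP(E(x)\text{ is not a suspect for }F)\le e^{s\tau}(\omega+8k\,2^{-\ell'})^P\le N^{-\alpha-\nu-2\gamma+o(1)},
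\]
by \eqref{eq:stab} and $2^{\ell'P}=N^{1+\nu+2\gamma+o(1)}$. There are $(2k)^{\cO(n^{0.7})}=N^{o(1)}$ choices of $F$ and $x$.
\end{proof}

\subsection{Summary of Basic PACT}\label{sec:summary}
\emph{Number of tests.} We have
\[
M=\lceil K/k\rceil\big(PQT+o(kn)\big)=(1+o(1))(1+\gamma)^2(1+\epsilon/2)\,c_\nu(d,s)K\log N .
\]

\emph{Decoding time.} Define the \emph{ideal run} to be the run in which every label outside $S$ is rejected and there is no step limit. On a regular bucket, its two processes stop within $\cO(n^A(\Xi+Z))$ steps, for an absolute constant $A$. Indeed, Search makes $F=S$, and Audit then lists $Z$ suspects.

The fast pass succeeds if $\Xi=1$, $Z=0$ and the stamps of $S$ are distinct. The stamps fail to be distinct with probability at most $(2k)^2n^{-A-3}=o(n^{-A})$. So, on the regular event, the expected time of the ideal run after the fast pass is
\[
\cO(n^A)\big(\PP(\text{the fast pass fails})+\E[\Xi-1]+\E Z\big)=o(1).
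\]
In particular, the ideal run checks $n^{\cO(1)}$ pairs (label, checksum) on average, including those of the fast pass.

These pairs are determined by $S$, $h|_S$, the codebooks and the outcomes of the bucket. Given these data and the maps $g_j$, a pair whose label lies outside $S$ passes the real check with probability at most $2^{-\sigma}$. So the probability that the bucket is regular and the real run departs from the ideal run is at most $N^{-\alpha-\nu-2\gamma+o(1)}$. Because of the step limit, this event and the event in \eqref{eq:irregular} add only $o(1)$ to the expected time.

Summing over the buckets gives $D=\cO(K\log\log N)$. All the work after the fast passes has total expectation $o(K)$.

\emph{Error probability.} By Markov's inequality, the probability that the bucket is regular and the ideal run reaches the step limit is at most $N^{-\alpha-\nu-\gamma+o(1)}$. When the ideal run stops on a regular bucket, we have $F\subseteq S$ and $|S\setminus F|\le2n^{0.7}$. Also, no $E(x)$ with $x\in S\setminus F$ is then a suspect. By Lemma~\ref{lem:audit}, this forces $F=S$, except with probability $N^{-\alpha-\nu-2\gamma+o(1)}$. A union bound over the $\cO(N^\alpha)$ buckets proves the following theorem, with $\delta=\gamma/2$.

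\begin{theorem}[Basic PACT]\label{thm:basic}
Consider the $(\rho,\rho')$-BAC with $K=\Theta(N^\alpha)$ and $0<\alpha<1$. Fix $\epsilon>0$, $\nu\ge0$, $d>0$ and $0<s<1$. There are a constant $\delta>0$ and an NAPGT scheme with at most
\[
(1+\epsilon)\,c_\nu(d,s)\,K\log N
\]
tests that recovers the defective set exactly with probability at least $1-N^{-\nu-\delta}$. Its decoding time is $\cO(K\log\log N)$, both in expectation and with probability $1-o(1)$.
\end{theorem}

\subsection{Comparison with the sharp threshold}
Let $K=\lceil N^\alpha\rceil$. We recall the threshold from~\cite[(1.6)--(1.11)]{CHH}:
\[
\spex=K\log(N/K)\,\inf_{d>0}\max\{c_{\mathrm{ex},1}(d,\alpha),\ 1/I(d)\}.
\]
With $\KL$ denoting the binary divergence, put
\[
R_1(y,z)=\KL(y\|e^{-d})+y\,\KL(z\|1-\rho'),\qquad R_0(y,z)=\KL(y\|e^{-d})+y\,\KL(z\|\rho).
\]
The quantity $c_{\mathrm{ex},1}(d,\alpha)$ is an infimum of numbers $c$, each of which has the following property, where $t=cd(1-\alpha)$. For every $y$ with $t\,\KL(y\|e^{-d})<\alpha$, there is a $z(y)\in[\rho,1-\rho']$ with $tR_1(y,z(y))=\alpha$ and $tR_0(y,z(y))\ge1$. By~\cite[Theorem 1.4]{CHH}, every decoder fails with high probability on the constant-column design with $(1-\epsilon)\spex$ tests.

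\begin{lemma}\label{lem:spex}
Let $\Gamma:=\inf_{d,s}\frac{\alpha+s(1-\alpha)}{d\,\psi_d(s)}$. Then $\spex\ge(1-o(1))\,\Gamma K\log N$.
\end{lemma}
\begin{proof}
Take $d$, $c$ and $t$ as above. On $[\rho,1-\rho']$, the function $R_1$ decreases in $z$ and $R_0$ increases in $z$. So for $z$ in this range, $tR_1(y,z)<\alpha$ implies $tR_0(y,z)\ge1$.

Identify $(y,z)$ with the distribution $(1-y,\ y(1-z),\ yz)$. Then $R_1$ and $R_0$ are the divergences from $\mu_1=(e^{-d},1-\rho')$ and $\mu_0=(e^{-d},\rho)$. The distribution proportional to $\mu_1^{1-s}\mu_0^s$ has $z\in[\rho,1-\rho']$, and it satisfies $(1-s)R_1+sR_0=\psi_d(s)$.

At $s=0$ we have $R_1=0$. At $s=1$ we have $R_0=0$, and hence $tR_1\ge\alpha$. Take the least $s$ with $tR_1=\alpha$. By continuity, $tR_0\ge1$ there. So $0<s<1$ and $t\psi_d(s)\ge(1-s)\alpha+s$, which gives $c(1-\alpha)\ge\Gamma$.
\end{proof}

For the $\rho$-BSC, let $\Capa:=J(1/2)$ and $u_s:=1-\varphi(s)$. Then $u_s\le u_{1/2}=1-2\sqrt{\rho(1-\rho)}$. Define
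\[
\alpha_*(\rho):=\sup_{0<s<1}\ \frac1{1-s}\left(\frac{u_s}{2\min\{u_{1/2},\Capa\}}-s\right).
\]
The binary entropy of $\rho$ is at most $2\sqrt{\rho(1-\rho)}$ bits, so $\Capa\ge u_{1/2}\log2$. Therefore $\alpha_*(\rho)\le1/(2\log2)<0.73$ for every $\rho$. Numerically, $\alpha_*(0.01)\approx0.37$ and $\alpha_*(0.1)\approx0.23$.

\begin{theorem}\label{thm:sharp}
Consider the $\rho$-BSC with $0<\rho<1/2$, and let $K=\lceil N^\alpha\rceil$ with $\alpha_*(\rho)\le\alpha<1$. For every $\epsilon>0$, there is an NAPGT scheme with at most $(1+\epsilon)\spex$ tests, error probability $N^{-\Omega(1)}$, and decoding time $\cO(K\log\log N)$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:basic} and Lemma~\ref{lem:spex}, it suffices to show that $\inf_{d,s}c_0(d,s)=\Gamma$. Put $q=e^{-d}$ and $L(q)=\log(q)\log(1-q)$.

We first restrict the range of $q$. The series $d\,\psi_d(s)=\sum_{j\ge1}u_s^j\,de^{-jd}/j$ decreases for $d\ge1$. Also, $d\,\psi_d(s)=L(q)\cdot\log(1-u_sq)/\log(1-q)$. The first factor is symmetric about $1/2$. The second decreases in $q$, since it is a ratio of power series whose coefficient ratios $u_s^j$ decrease. So the infimum defining $\Gamma$ may be restricted to $1/e\le q\le1/2$.

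We now show that the third term of \eqref{eq:c} is the largest for such $q$. The function $\log(1/q)/(1-q)=\int_0^1(1-t+tq)^{-1}dt$ is log-convex. Hence $L(q)/(q(1-q))$ is log-convex and symmetric. On our range it is thus at most its value at $1/e$, which is less than $2$.

Next, let $f(t)=\sum_{j\ge1}t^{2j}/(2j(2j-1))$. Then $\Capa=f(1-2\rho)$, and
\[
I(d)=f(1-2\rho)-f\big((1-2\rho)(1-2q)\big)\ge4q(1-q)\,\Capa .
\]
Convexity of $u\mapsto-\log(1-qu)$ now gives
\[
d\,\psi_d(s)\le u_sL(q)\le\frac{u_s}{2\Capa}\,I(d),\qquad d\,\psi_d(s)\le\frac{u_s}{2u_{1/2}}\cdot2d\,\psi_d(1/2).
\]
Since $\alpha\ge\alpha_*(\rho)$, both fractions are at most $\alpha+s(1-\alpha)$, as required.
\end{proof}

\section{Cascaded PACT scheme: Decoding in time $\cO(K\log^{(r)}N)$}\label{sec:cascade}
We now place $r$ cheaper levels in front of Basic PACT. A block of a level may abort, but it almost never returns a wrong or incomplete answer. Its probability of aborting is exponentially small in its size. The blocks of the next level can therefore be exponentially larger.

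\subsection{Preliminaries}
A \emph{cell} is a group of tests in which each participating item writes a symbol, by joining the tests given by the codeword of that symbol.

\begin{lemma}\label{lem:cell}
For every constant $\Lambda$, there is a cell with $\cO(m)$ tests for $m$-bit symbols that has the following property. With probability at least $1-2^{-\Lambda m}$, a lookup reports ``empty'' if the defectives write no symbol, the symbol itself if they write just one distinct symbol, and ``crowded'' otherwise. The table is built in time $2^{\cO(m)}$.
\end{lemma}
\begin{proof}
The greedy Gilbert--Varshamov construction gives $2^m$ words of length $8m$ with pairwise distance at least $2m$. Replace $0$ by $01$ and $1$ by $10$. Each word now has weight $8m$, two words differ in at least $4m$ places, and their union has weight at least $10m$.

Repeat each of the $16m$ tests a constant number of times, so that thresholding recovers its noiseless value except with probability $2^{-16-\Lambda}$. Then fewer than $m$ values are wrong, except with probability $2^{-\Lambda m}$. In that case, the observed weight in the three situations is below $m$, strictly between $7m$ and $9m$, and above $9m$, respectively. In the second situation, the nearest codeword is the correct one.
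\end{proof}

\subsection{Testing procedure}
Perform the tests of Basic PACT with parameter $\nu$, and with $\epsilon=d=1$ and $s=1/2$. Its buckets are the blocks of level $0$. Let $b_0$ be the least power of two that is at least $2k$. Give each item an independent uniform \emph{position} in $[b_0]$.

Let $b_*\ge256$ be a large constant power of two. Let $b_{j+1}$ be the least power of two that is at least $\max\{b_*,10\log_2b_j\}$. Stop at level $r$, or earlier if the size $b_*$ is reached. The sizes at least halve at each step, and $b_{j+1}\le\max\{b_*,20\log_2b_j\}$. By induction,
\begin{equation}\label{eq:sizes}
b_j=\cO(\log^{(j+1)}N)\qquad(j\ge1),
\end{equation}
with a constant independent of $j$. The blocks of level $j$ partition the positions of each bucket into intervals of length $b_j$.

Consider a level $j\ge1$, and write $b=b_j$. A block has $b$ rows of $q:=2^{27}b$ cells. Each item gets an independent uniform \emph{tag} in $\{0,1\}^b$. Each tag is assigned an independent uniform cell in each row. This assignment is shared by the blocks of the level and is known to the decoder.

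View the index of an item $x$ as a polynomial $f_x$ of degree less than $b/4$ over the field with $2^{\lceil4\lceil n\rceil/b\rceil}$ elements. Fix distinct field elements $a_1,\dots,a_b$. In row $i$ of its block, $x$ writes the symbol $(\text{tag},f_x(a_i))$ in the cell of its tag. We use Lemma~\ref{lem:cell} with $\Lambda=4(\nu+2)$.

Symbols have $m$ bits, where $4n/b\le m\le5n/b$. So a block has $\cO(bn)$ tests, and a level has $\cO(Kn)$ tests. For large $b_*$, the cell tables and field tables of all levels are built in time $\cO(\sqrt K)$.

\subsection{Decoding algorithm description and analysis}
To decode a block, read all its cells. \emph{Abort} if some tag in $\{0,1\}^b$ has at least $b/4$ of its cells reported crowded. This is one lookup in a table indexed by $bq=\cO(\log^2n)$ bits, which is built in time $N^{o(1)}$.

Otherwise, consider each tag that is reported in at least $b/2$ of its own cells. Collect the field elements reported with it in those cells, and put $0$ in the other rows. Decode this Reed--Solomon word from up to $3b/8$ errors, and output the resulting item, if any. There are at most $2q$ such tags. With the Berlekamp--Welch algorithm, the block takes time $\cO(b^4)$.

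Call a block \emph{clean} if fewer than $b/16$ of its cells are misread. Given the design and the defectives, the cells are misread independently. So a block fails to be clean with probability at most
\begin{equation}\label{eq:clean}
(bq\,2^{-\Lambda m})^{b/16}\le N^{-\nu-2+o(1)}.
\end{equation}

\begin{lemma}\label{lem:sound}
A clean block that does not abort outputs exactly its defectives.
\end{lemma}
\begin{proof}
Two defectives with the same tag would write different symbols in more than $3b/4$ of the cells of that tag. This would cause an abort, so the tags of the defectives are distinct.

For each defective, fewer than $b/4$ of its cells are reported crowded, and fewer than $b/16$ are misread. All its other cells report its symbol. Its word thus has fewer than $5b/16$ errors, and it is output. A tag that belongs to no defective is reported only in misread cells, so it is not considered.
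\end{proof}

\begin{lemma}\label{lem:abort}
Fix a set of at most $b_0$ defectives in a bucket. A given block of size $b$ aborts with probability at most $2^{-b/2}$. This remains true after conditioning on the position of one defective.
\end{lemma}
\begin{proof}
By the Chernoff bound, the block has more than $8b$ defectives with probability at most $2^{-b}$. If it has at most $8b$, two of them share a tag with probability at most $32b^22^{-b}$.

Suppose that neither event occurs, and fix any tag. A cell of this tag can hold two defectives only if it is also assigned to a defective with a different tag. This has probability at most $8b/q=2^{-24}$, independently in each row. So it happens in at least $b/8$ rows with probability at most $2^b2^{-3b}$. A union bound over the tags gives $2^{-b}$.

If none of these events occurs and the block is clean, every tag has fewer than $b/8+b/16$ cells reported crowded. By \eqref{eq:clean}, the probability of aborting is at most $(32b^2+3)2^{-b}\le2^{-b/2}$.
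\end{proof}

\begin{algorithm}[htb]
\caption{Cascaded PACT: Decoding algorithm}\label{alg:cascade}
\begin{algorithmic}[1]
\State Decode every block of the last level.
\For{each earlier level $j$, in decreasing order}
\State Decode each block of level $j$ that contains an aborted block of level $j+1$. For $j=0$, use Algorithm~\ref{alg:basic}.
\EndFor
\State \Return the union of all outputs, with duplicates removed by radix sort.
\end{algorithmic}
\end{algorithm}

\subsection{Summary of Cascaded PACT}
\emph{Number of tests.} There are at most $r+1$ levels, each with $\cO(K\log N)$ tests.

\emph{Decoding time.} By \eqref{eq:sizes}, the last level takes time $\cO(K(\log^{(r+1)}N)^3)=\cO(K\log^{(r)}N)$. A bucket has more than $b_0$ defectives with probability $N^{-\omega(1)}$, so such buckets contribute negligibly.

In any other bucket, a block of an earlier level $j$ is decoded with probability at most $b_j2^{-b_{j+1}/2}\le b_j^{-4}$. Decoding it costs $\cO(b_j^4)$. For $j=0$ this cost bound holds in expectation. That suffices, because level $0$ is independent of the other levels given the defective set. The earlier levels thus take expected time $\cO(\sum_jK/b_j)=\cO(K)$.

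\emph{Error probability.} There are $\cO(K)$ blocks. By \eqref{eq:clean}, all blocks of levels $j\ge1$ are clean, except with probability $N^{-\nu-1}$. Suppose that this holds and that Basic PACT is correct. By Lemma~\ref{lem:sound}, only defectives are output. Each defective is output by the smallest block that contains it and does not abort.

\begin{theorem}[Cascaded PACT]\label{thm:cascade}
Consider the $(\rho,\rho')$-BAC with $K=\Theta(N^\alpha)$ and $0<\alpha<1$, and fix $\nu>0$. For every $1\le r\le\log^*N$, there is an NAPGT scheme with $\cO(rK\log N)$ tests, error probability at most $N^{-\nu}$, and expected decoding time $\cO(K\log^{(r)}N)$. The implied constants do not depend on $r$. In particular, $r=\log^*N$ gives time $\cO(K)$.
\end{theorem}

\section{A lower bound for local decoders}\label{sec:lower}
\subsection{Preliminaries}
A \emph{local decoder} is a collection of \emph{jobs}. Each job knows the design and a common random seed. It reads words of the outcome string adaptively and then prints some items. Jobs have unlimited computing power but do not communicate. Together they print at most $K(\log N)^{\cO(1)}$ items, counted with multiplicity, and the estimate is the set of printed items.

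The \emph{cost} of a defective is the least number of words read by a job that prints it, or $0$ if no job does. The \emph{locality} of the decoder is the expected total cost of the defectives, divided by $K$. If each job prints at most one item, the expected number of reads is at least $K$ times the locality.

In this section, each item is defective independently with probability $p=K/(2N)$. Apart from an event of probability $e^{-\Omega(K)}$, this is a mixture of the priors used so far.

Cascaded PACT can be run as a local decoder. Use one job for each block of the last level, and let it climb through the enclosing blocks until one does not abort. A block of level $j$ occupies $\cO(b_j)$ words. By Lemma~\ref{lem:abort}, the locality is $\cO(\log^{(r+1)}N)$.

\subsection{Main result and proof}
The obstacle is that noise forces a job to see $\Omega(n)$ tests in which the printed item is the only defective. If these tests lie in few words, other defectives mask them too often.

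\begin{theorem}\label{thm:lower}
Consider the $(\rho,\rho')$-BAC with $K=\Theta(N^\alpha)$ and $0<\alpha<1$. For every constant $C$, there is a constant $r$ with the following property. Take any nonadaptive design, possibly random, with at most $CKn$ tests. Partition its tests into words of at most $Cn$ outcomes each. For large $N$, every local decoder that misses at most $K/\log N$ defectives on average has locality at least $\log^{(r)}N$.
\end{theorem}
\begin{proof}
With probability at least $1/2$, the design and seed are such that at most $2K/\log N$ defectives are missed on average. Fix such a design and seed. A test is \emph{private} to an item $x$ if it contains $x$ and no defective other than $x$. This does not depend on the status of $x$. Choose a constant $\xi>0$ with $((1-\rho')/\rho)^{2\xi n}\le N^{(1-\alpha)/2}$.

\emph{Step 1: a job needs many private tests.} We use a standard change of measure; compare~\cite{Sca}. Fix a job, an item $x$, and the status of all other items. Consider a transcript of the job that contains fewer than $2\xi n$ tests private to $x$. It is at most $N^{(1-\alpha)/2}$ times as likely when $x$ is defective as when it is not. Sum over all jobs and items. The expected number of defectives printed from such transcripts is at most
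\[
2p\,N^{(1-\alpha)/2}\,K(\log N)^{\cO(1)}=o(K/\log N).
\]

\emph{Step 2: a gap between scales.} Choose a constant $H\ge1$, and then an integer $R$, such that
\begin{equation}\label{eq:budget}
8CHe^{-H}+2C/H+2CH/R\le\xi/8 .
\end{equation}
A test is \emph{small} if it has at most $H/p$ items. Let $a_x(v)$ be the number of small tests in word $v$ that contain $x$. The average over $x$ of $\sum_va_x(v)$ is at most $2CHn$.

Put $r=2R+2$, $\zeta_0=\log^{(r)}N$ and $\zeta_{j+1}=2^{\zeta_j^3}$. By the pigeonhole principle, there is a $j<R$ such that the words with $n/\zeta_{j+1}\le a_x(v)<n/\zeta_j$ contribute at most $2CHn/R$ to this average. Write $\zeta=\zeta_j$. Since $\zeta_{i+1}\le2^{2^{\zeta_i}}$, we have $\zeta\le\log^{(4)}N$.

Call $v$ \emph{heavy} for $x$ if $a_x(v)\ge n/\zeta$, and \emph{light} for $x$ if $a_x(v)<n/\zeta_{j+1}$. Let $\mathcal H_v$ be the set of items for which $v$ is heavy. Counting incidences gives $p|\mathcal H_v|\le CH\zeta$.

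\emph{Step 3: masking the heavy words.} Let $Z_x$ count the tests private to $x$, other than the small tests in its light words. Define a modified prior $\PP_x$ on the items other than $x$. An item is defective with probability $H^2p$ if it lies in $\mathcal H_v$ for some $v$ that is heavy for $x$, and with probability $p$ otherwise. Call a small test of word $v$ \emph{thin} if it contains fewer than $1/(Hp)$ items of $\mathcal H_v$. The average over $x$ of $\E_xZ_x$ has four parts.
\begin{itemize}
\item A test with $\mu/p$ items, where $\mu>H$, is private to a given member with probability at most $2e^{-\mu}$. Such tests contribute at most $4CHe^{-H}n$.
\item Small tests in words that are neither heavy nor light contribute at most $2CHn/R$.
\item Thin tests in heavy words contribute at most $CKn/(HpN)=2Cn/H$.
\item Any other small test in a heavy word is private with probability at most $(1-H^2p)^{1/(Hp)-1}\le2e^{-H}$. Such tests contribute at most $4CHe^{-H}n$.
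\end{itemize}
By \eqref{eq:budget}, the total is at most $\xi n/8$. By Markov's inequality, at least half of the items satisfy both $\E_xZ_x\le\xi n/2$ and $\sum_va_x(v)\le8CHn$.

Take such an item $x$. It has $\PP_x(Z_x\le\xi n)\ge1/2$ and at most $8CH\zeta$ heavy words. So $\PP_x$ changes the prior of at most $8C^2H^2\zeta^2/p$ items. Each of them contributes a factor of at most $1+2H^4p$ to the second moment of $d\PP_x/d\PP$ under $\PP$. The Cauchy--Schwarz inequality gives
\[
\PP(Z_x\le\xi n)\ge\delta:=\tfrac14\exp(-16C^2H^6\zeta^2).
\]

\emph{Step 4: conclusion.} On average, at least $K\delta/4$ defectives have $Z_x\le\xi n$. Note that $\delta\log N\to\infty$. By Step 1 and the bound on misses, on average at least $K\delta/8$ of them are printed, and only by jobs that have read at least $2\xi n$ of their private tests. At least $\xi n$ of those tests are small tests in light words, so each such job has read at least $\xi\zeta_{j+1}$ words.

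For the fixed design and seed, the locality is therefore at least $\xi\delta\,2^{\zeta^3}/8$. For large $N$, this is at least $2\zeta\ge2\zeta_0$. Averaging over the design and seed completes the proof.
\end{proof}

\section{Conclusions and Remarks}
For $K=\Theta(N^\alpha)$ and every constant noise level, $\cO(K\log N)$ nonadaptive tests allow exact recovery in time $\cO(K\log^{(r)}N)$, for any fixed $r$. This improves the bound $\cO(K^{1+\epsilon})$ of Li and Mazumdar and removes their restriction on $\rho$. For symmetric noise and $\alpha\ge\alpha_*(\rho)$, time $\cO(K\log\log N)$ is possible with $(1+\epsilon)\spex$ tests. The results are asymptotic, and the hidden constants are large. Our decoders do not use binary splitting, so they do not settle the conjecture in~\cite{LM} about that particular method.

We leave two questions open. For $\alpha<\alpha_*(\rho)$, Theorem~\ref{thm:basic} still gives an explicit constant, but this constant can exceed that of $\spex$. We do not know whether the gap can be closed at the same running time. Also, Theorem~\ref{thm:lower} applies only to local decoders. It does not exclude a decoder that shares work between defectives and attains time $\cO(K)$ with $\cO(K\log N)$ noisy tests.

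\begin{thebibliography}{CHH+24}
\bibitem[ACN20]{ACN} V. K. Amalladinne, J.-F. Chamberland, and K. R. Narayanan. A coded compressed sensing scheme for unsourced multiple access. \emph{IEEE Trans. Inf. Theory}, 66(10), 2020.
\bibitem[AJS19]{AJS} M. Aldridge, O. Johnson, and J. Scarlett. Group testing: an information theory perspective. arXiv:1902.06002, 2019.
\bibitem[Ar{\i}96]{Ari} E. Ar{\i}kan. An inequality on guessing and its application to sequential decoding. \emph{IEEE Trans. Inf. Theory}, 42(1), 1996.
\bibitem[CHH+24]{CHH} A. Coja-Oghlan, M. Hahn-Klimroth, L. Hintze, D. Kaaser, L. Krieg, M. Rolvien, and O. Scheftelowitsch. Noisy group testing via spatial coupling. arXiv:2402.02895, 2024.
\bibitem[CJBJ17]{CJBJ} S. Cai, M. Jahangoshahi, M. Bakshi, and S. Jaggi. Efficient algorithms for noisy group testing. \emph{IEEE Trans. Inf. Theory}, 63(4), 2017.
\bibitem[CN20]{CN} M. Cheraghchi and V. Nakos. Combinatorial group testing and sparse recovery schemes with near-optimal decoding time. In \emph{FOCS}, 2020.
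\bibitem[CP10]{CP} T. M. Chan and M. P\u{a}tra\c{s}cu. Counting inversions, offline orthogonal range counting, and related problems. In \emph{SODA}, 2010.
\bibitem[CS24]{CS} J. Chen and J. Scarlett. Exact thresholds for noisy non-adaptive group testing. arXiv:2401.04884, 2024.
\bibitem[Dor43]{Dor} R. Dorfman. The detection of defective members of large populations. \emph{Ann. Math. Statist.}, 14(4), 1943.
\bibitem[Gal65]{Gal} R. G. Gallager. A simple derivation of the coding theorem and some applications. \emph{IEEE Trans. Inf. Theory}, 11(1), 1965.
\bibitem[GW23]{GW} V. Guruswami and H.-P. Wang. Nonadaptive noise-resilient group testing with order-optimal tests and fast-and-reliable decoding. arXiv:2311.08283, 2023.
\bibitem[LCPR19]{LCPR} K. Lee, K. Chandrasekher, R. Pedarsani, and K. Ramchandran. SAFFRON: A fast, efficient, and robust framework for group testing based on sparse-graph codes. \emph{IEEE Trans. Signal Process.}, 67(17), 2019.
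\bibitem[Lev73]{Lev} L. A. Levin. Universal sequential search problems. \emph{Probl. Inf. Transm.}, 9(3), 1973.
\bibitem[LM24]{LM} X. Li and A. Mazumdar. Noisy nonadaptive group testing with binary splitting: New test design and improvement on Price-Scarlett-Tan's scheme. arXiv:2410.14566, 2024.
\bibitem[LNNT16]{LNNT} K. G. Larsen, J. Nelson, H. L. Nguyen, and M. Thorup. Heavy hitters via cluster-preserving clustering. In \emph{FOCS}, 2016.
\bibitem[OP17]{OP} O. Ordentlich and Y. Polyanskiy. Low complexity schemes for the random access Gaussian channel. In \emph{ISIT}, 2017.
\bibitem[PS20]{PS} E. Price and J. Scarlett. A fast binary splitting approach to non-adaptive group testing. arXiv:2006.10268, 2020.
\bibitem[PST23]{PST} E. Price, J. Scarlett, and N. Tan. Fast splitting algorithms for sparsity-constrained and noisy group testing. \emph{Information and Inference}, 12(2), 2023.
\bibitem[Sca18]{Sca} J. Scarlett. Noisy adaptive group testing: Bounds and algorithms. arXiv:1803.05099, 2018.
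\bibitem[Sie04]{Sie} A. Siegel. On universal classes of extremely random constant-time hash functions. \emph{SIAM J. Comput.}, 33(3), 2004.
\bibitem[SS94]{SS} N. Seshadri and C.-E. W. Sundberg. List Viterbi decoding algorithms with applications. \emph{IEEE Trans. Commun.}, 42, 1994.
\end{thebibliography}

\end{document}
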